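# The Reachable Region of Signed Rectified Flow Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signed Rectified Flow (Signed RF) turns a signed target $(1+\alpha)\pi^+-\alpha\pi^-$ into a probability law by restricting it to a reachable region, which is defined only through the flow. We show that this region has no efficient membership test unless $\mathsf P=\mathsf{PSPACE}$. We study the exact dynamics for explicit mixtures of identity-covariance Gaussians with means in the unit ball, where the dimension is part of the input. For every fixed rational $\alpha>0$, it is PSPACE-hard to decide whether a given ball lies in the reachable region or in the buffer region. When $\alpha$ is given in binary, sampling to constant accuracy is also PSPACE-hard, and there are instances of size $\mathrm{poly}(m)$ on which every trajectory has length $\Omega(2^m)$. Conversely, an instance of size $n$ can be sampled to accuracy $\delta$ in time $\mathrm{poly}(n,\alpha,1/\delta)$. Neither $\alpha$ nor $1/\delta$ can be replaced by its logarithm unless $\mathsf{PSPACE}=\mathsf{AM}$.

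## 1 Introduction

To know what a guided generative model can produce, one needs a description of its output law. Liao, Su, Chen and Liu [1] give such a description for Signed RF, their extension of Rectified Flow [3] to the target
$$
\pi^{\mathtt{sign}}=(1+\alpha)\pi^+-\alpha\pi^-,\qquad \alpha>0 .
$$
The output density equals $\pi^{\mathtt{sign}}$ on a *reachable region* $\Omega^r$ and vanishes elsewhere. The rest of the positive region is the *buffer region*, which is never sampled.

The set $\Omega^r$ is the one part of this description that is not explicit. Liao et al. remark that it may have no closed form, and later work also leaves it implicit [2]. Yet the likelihood of a sample, and whether a point of positive signed density can be generated at all, both depend on it.

We show that this gap cannot be closed efficiently in general, because Signed RF can carry out any polynomial-space computation. This happens even when $\pi^\pm$ are explicit Gaussian mixtures with identity covariance and means in the unit ball. For these targets, both branch velocities and the density ratio have elementary formulas. We complement the lower bounds with a sampler whose running time is polynomial in the input size, in $\alpha$ and in the inverse accuracy.

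Sec. 2.1 sets up the problem. Sec. 2.2 presents the results and their mechanism, and Sec. 2.3 discusses their scope. Sec. 3 gives an example with very long trajectories. Appendix A reviews related work, and Appendix B contains the formal statements and proofs.

## 2 Method

### 2.1 From Signed RF to a Computational Problem

**Signed RF.** Let $(\pi_t^\pm,v_t^\pm)$ be the RF marginals and velocities from $\mathcal N(0,I)$ to $\pi^\pm$. Starting from a *seed* $Z_0\sim\mathcal N(0,I)$, Signed RF solves
$$
\dot Z_t=\frac{(1+\alpha)\pi_t^+v_t^+-\alpha\pi_t^-v_t^-}{(1+\alpha)\pi_t^+-\alpha\pi_t^-}(Z_t).
$$
A *trajectory* is a solution along which the denominator is positive. The reachable region $\Omega^r$ is the set of endpoints $Z_1$ of trajectories defined on all of $[0,1]$.

**Instances.** An *instance* consists of a rational $\alpha>0$ and two finite mixtures $\pi^\pm$ of Gaussians $\mathcal N(a_i,I)$ on $\mathbb R^d$ with $|a_i|\le1$. The weights and means are rational and are listed in binary, as is $\alpha$. The total bit length is $n$. Thus
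$$
\pi^{\mathtt{sign}}=\sum_i c_i\,\mathcal N(a_i,I),\qquad \sum_i c_i=1,\qquad \sum_i|c_i|\le1+2\alpha .
$$
Conversely, suppose rational $c_i$ sum to one and have total negative weight $\alpha_0\le\alpha$. Adding $(\alpha-\alpha_0)\mathcal N(0,I)$ to both the positive and the negative part gives an instance with parameter $\alpha$.

**Samplers.** A *$\delta$-sampler* is a randomized algorithm whose output $\hat Z$ can be coupled with $Z_1$ so that $\mathbb P(|\hat Z-Z_1|>\delta)\le\delta$. It reads the whole instance and need not simulate the ODE.

### 2.2 Complexity of Signed RF

On this class of instances, we establish three results.

- **Reachability is PSPACE-hard at every guidance strength** (Theorem B.8). Fix any rational $\alpha>0$. Given an instance and a ball on which $\pi^{\mathtt{sign}}>0$, it is PSPACE-hard to decide whether the whole ball is reachable or the whole ball lies in the buffer.

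- **Strong guidance makes every seed compute** (Theorem B.7). Take a nonsingular solution path of a bounded-degree polynomial system, with at most exponential norm and conditioning. One can efficiently build an instance, with $\alpha$ of polynomial bit length, on which every seed follows that path. Such paths encode PSPACE-hard problems.

- **Sampling takes pseudo-polynomial time** (Theorem B.9). There is a $\delta$-sampler with running time $\mathrm{poly}(n,\alpha,1/\delta)$.

Together they determine which parameters can enter the running time logarithmically (Corollary B.10).

| Running time of a $\delta$-sampler | Status |
|---|---|
| $\mathrm{poly}(n,\alpha,1/\delta)$ | achievable |
| $\mathrm{poly}(n)$ at $\delta=1/4$, with $\alpha$ in binary | implies $\mathsf{PSPACE}=\mathsf{BPP}$ |
| $\mathrm{poly}(n,\log(1/\delta))$ at any one fixed $\alpha$ | implies $\mathsf{PSPACE}=\mathsf{AM}$ |

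Either equality would collapse the polynomial hierarchy.

**The physical picture.** After a change of variables, particles climb $\log h$, where $h$ solves the backward heat equation. Signed mixtures can approximate polynomial solutions of this equation. We choose a polynomial whose logarithmic gradient carries a particle along a prescribed curve.

The main difficulty is stability. The curve can be exponentially long, so an uncontrolled linearization could amplify errors doubly exponentially. We therefore prescribe the Hessian too, so that a small cloud moves almost rigidly. One extra coordinate enforces the heat equation. Its expansion rate is an exact time derivative plus a bounded term, so it stays under control.

The value of $h$ along the curve is still free. In the charged-particle picture of [1], a point lies in the buffer if its backward trajectory is annihilated on the zero set. We run a computation backward in time and let its answer decide whether $h$ crosses zero. One answer annihilates the cloud, and the other returns it to the source.

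### 2.3 The Bounds in Practice

**Other rectifications are easy.** The Signed RF law is one of many total-variation-optimal approximations of $\pi^{\mathtt{sign}}$ [1]. Another is the normalized positive part, which rejection sampling produces from at most $1+\alpha$ draws of $\pi^+$ on average [4]. At fixed $\alpha$, the hardness therefore comes from the flow's choice of which positive mass to discard.

**Scope.** The lower bounds are worst-case statements about the exact field, without a guidance cap. They use growing dimension and finely tuned weights. At fixed $\alpha$, the hard balls have exponentially small mass. By Theorem B.9, sampling is not hard when both $\alpha$ and $1/\delta$ are polynomial.

## 3 Example

**Chebyshev trajectories.** For $m\ge2$, consider the system
$$
u_m=2\theta^2-1,\qquad u_j=2u_{j+1}^2-1\quad(1\le j<m),\qquad \theta\in[0,1].
$$
Its solution has $u_1=\cos(2^m\arccos\theta)$, and its inverse Jacobian has norm $2^{O(m)}$. Subtract the initial values and apply Theorem B.7. This gives an instance of size $\mathrm{poly}(m)$ on which, for every seed and all $t\in[\frac12,1]$,
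$$
\Bigl|(Z_t)_1-t\bigl(\cos(2^m\arccos\tau)-1\bigr)\Bigr|\le\tfrac18,\qquad \tau=\frac{t^2}{t^2+(1-t)^2}.
$$
Here $\arccos\tau$ sweeps $[0,\pi/3]$. The first coordinate thus passes between the ranges $[-\frac18,\infty)$ and $(-\infty,-\frac78]$ at least $\lfloor2^m/3\rfloor$ times, and every trajectory has length $\Omega(2^m)$. No complexity assumption is involved. For a convex mixture of the same Gaussians, Eq. (1) below bounds the length by $O(1+|Z_0|)$.

## 4 Conclusion

For explicit Gaussian mixtures in growing dimension, the reachable region of Signed RF is PSPACE-hard to decide at every fixed rational $\alpha>0$. Its law can be sampled in time polynomial in the input size, $\alpha$ and $1/\delta$. Neither of the last two dependences can be made polylogarithmic unless $\mathsf{PSPACE}=\mathsf{AM}$. We do not show that reachability belongs to PSPACE. The optimal dependence on $\alpha$ and the case of fixed dimension also remain open.

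## A Related Work

**Signed flows.** Signed RF, its reachable and buffer regions, and its sampling-law formula are due to Liao et al. [1]. We reuse their Jacobian calculation and their barrier argument at nondegenerate zeros. SIFR [2] relates the same flow to reward fine-tuning. We know of no earlier complexity lower bound for Signed RF.

**Hardness of steering and sampling.** Posterior sampling with a diffusion prior is cryptographically hard [5], and tilting by a rank-one negative quadratic reward is NP-hard [6]. Diffusion sampling can also fail because denoising is hard [7], and score-query lower bounds are given in [8]. Our setting has an explicit velocity field and, at fixed $\alpha$, an easily sampled positive part. The hardness is created by the dynamics and holds for all of PSPACE.

**Computation by continuous dynamics.** Solving Lipschitz ODEs is PSPACE-complete [10], while the complexity of polynomial ODEs is governed by trajectory length [11]. The closest construction to ours is that of Cardona, Miranda and Peralta-Salas [9]. They extend a computing planar gradient field to a Beltrami field by a Cauchy–Kovalevskaya argument, and we borrow the idea of extending from an invariant hyperplane. Our reduction must also have polynomial bit size, be stable transversally to that hyperplane, and connect to the Gaussian source.

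**Path following.** PSPACE-hardness is known for homotopy methods [12], for reachability on real algebraic curves [13], and for iterated reversible circuits [14, 15]. Lemma B.3 is an auxiliary variant of these results, proved here in the form we need. The averaging over trajectories in Theorem B.9 follows an idea from Bohmian mechanics [16].

## B Proofs and Additional Derivations

Throughout, $C$ and the constants in $O(\cdot)$ are absolute, and $\phi$ is the standard Gaussian density.

**Heat coordinates.** Put
$$
E_a(y,\tau)=\exp\bigl(a\cdot y-\tfrac12\tau|a|^2\bigr),\qquad h=\sum_ic_iE_{a_i}.
$$
Then $\partial_\tau h+\frac12\Delta h=0$ and $h(0,0)=1$. Define
$$
\beta_t=\sqrt{t^2+(1-t)^2},\qquad \sigma=t/\beta_t,\qquad \tau=\sigma^2,\qquad z=Z_t/\beta_t,\qquad y=\sigma z .
$$
Component $i$ has RF marginal $\mathcal N(ta_i,\beta_t^2I)$ and velocity $a_i+(\beta_t'/\beta_t)(x-ta_i)$. In the variables $(z,\sigma)$, it has density $\phi(z-\sigma a_i)=\phi(z)E_{a_i}(y,\tau)$ and velocity $a_i$. Signed RF therefore becomes
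$$
\frac{dz}{d\sigma}=\frac{\nabla h}{h}(\sigma z,\sigma^2),\qquad\text{or, for }\tau>0,\qquad \dot y=\frac{y}{2\tau}+\frac{\nabla h}{2h}(y,\tau). \tag{1}
$$
From now on, dots denote $\tau$-derivatives. We have $z=Z_0$ at $\sigma=0$, and $z=y=Z_1$ at $\sigma=1$.

The signed density $\phi(z)h(\sigma z,\sigma^2)$ satisfies the continuity equation for (1). By Liouville's formula, its product with the Jacobian determinant of the flow is constant along each trajectory, as in [1]. Hence
$$
\text{trajectories surviving to time }\sigma\text{ have density }\phi(z)h(\sigma z,\sigma^2)\text{ on the set they reach.} \tag{2}
$$

We call a polynomial solution of $\partial_\tau P+\frac12\Delta P=0$ a *heat polynomial*. Let $\mathcal D=\{|y|\le4\}\times[0,1]$.

**Lemma B.1 (Mixtures from polynomials).** *Let $P$ be a rational heat polynomial of degree $D$ with $O(1)$ variables in each monomial. In time polynomial in its size, $D$ and $\log(1/\eta)$, one can compute $\tilde P=\sum c_iE_{a_i}$ with rational data such that*
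$$
|a_i|\le1,\qquad \sum c_i=P(0,0),\qquad |\tilde P-P|+|\nabla\tilde P-\nabla P|\le\eta\ \text{ on }\mathcal D .
$$

*Proof.* Write $P(y,0)=\sum b_\nu y^\nu$. A heat polynomial is determined by its initial values, so $P=\sum b_\nu\,\partial_a^\nu E_a|_{a=0}$. Replace each derivative by its forward difference quotient with step $s\le1/D$. Each quotient uses $(D+1)^{O(1)}$ nodes in the unit ball and is exact at $(y,\tau)=(0,0)$.

The quotient is an average of $\partial_a^\nu E_a$ over $\prod_j[0,s\nu_j]$. Cauchy's estimate in the $O(1)$ variables involved therefore bounds the total error, gradients included, by $CsD(D+1)!\sum|b_\nu|$. Choose $s$ accordingly. ∎

**Definition B.2 (Regular path).** A *regular path of size $b$* consists of a rational polynomial map $F:\mathbb R^m\times\mathbb R\to\mathbb R^m$, of degree at most $20$ and described by at most $b$ bits, and a continuous curve $\Gamma:[0,1]\to\mathbb R^m$. With $J=D_xF$, we require
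$$
\Gamma(0)=0,\qquad F(\Gamma(\theta),\theta)=0,\qquad |\Gamma_1|\le2,\qquad |\Gamma|\le 2^b,\qquad \|J(\Gamma(\theta),\theta)^{-1}\|\le2^b .
$$
Algorithms are given only $F$ and $b$.

By implicit differentiation, the lifted curve $\hat\Gamma=(\Gamma,J^{-1})$ is smooth and $|\hat\Gamma'|\le2^{\mathrm{poly}(b)}$.

**Lemma B.3 (Hard paths).** *From a quantified Boolean formula, one can compute in polynomial time a regular path of polynomial size with the following properties.*

1. *$\Gamma_1\in[-\frac1{20},\frac{21}{20}]$, and the origin is a nonsingular zero of $F(\cdot,1)$.*
2. *If the formula is false, then $\Gamma(1)=0$. If it is true, then $\Gamma_1(1)\ge\frac{19}{20}$.*

*Proof.* **A reversible circuit.** Write the formula as a complete binary NAND tree of depth $\ell$ with efficiently computable leaves. To XOR the value of a node into a target bit, use two scratch bits reserved for its level. Evaluate the two children into them, XOR their NAND into the target, and evaluate the children again to erase them. Pad these five stages with identities to eight stages of equal length.

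The evaluation then consists of $2^r$ involutions, where $r=3\ell$. The $i$-th involution is efficiently computable from the octal digits of $i$. Applying it and incrementing $i$ modulo $2^r$ is a bijection that is efficient in both directions. Any such bijection has an efficiently constructible circuit of NOT, CNOT and Toffoli gates whose ancillas start and end at zero [14].

Let $g_0,\dots,g_{L-1}$ be these gates, padded so that $L\ge8$. Define $s_0=0$ and $s_{i+1}=g_{i\bmod L}(s_i)$ for $i\in\mathbb Z$. Then $s_{2^rL}$ is $0$ if the formula is false and $(1,0,\dots,0)$ if it is true.

**A continuous interpolation.** Let $\psi_1(u)=(1-|u|)_+$ and $\psi_2(u)=\min\{1,(2-|u|)_+\}$. Use $L$ registers $x^j$, indexed by $j\in\mathbb Z/L$, and consider the curve
$$
X^j(u)=\sum_{l\equiv j}\psi_2(u-l)\,s_l .
$$
For $|l-i|\le2$, the state $s_l$ is obtained from $s_i$ by at most two gates. Take the multilinear extension of this map and substitute $3v^2-2v^3$ for each variable $v$. The resulting map $Q_{i,l}$ has degree at most $18$ and has zero derivative at Boolean points. Each of its outputs depends on at most six inputs. Set
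$$
\Phi^j(x,u)=\sum_{l\equiv j}\ \sum_{|i-l|\le2}\psi_1(u-i)\,\psi_2(u-l)\,Q_{i,l}(x^{i}).
$$
If $\psi_1(u-i)>0$, then $X^i(u)=s_i$. Since $\sum_i\psi_1(u-i)=1$, we obtain $\Phi(X(u),u)=X(u)$ and $D_x\Phi(X(u),u)=0$.

Each $\Phi^j$ is a combination of five polynomial maps whose coefficients are $L$-periodic, $2$-Lipschitz functions of $u$. Replace these coefficients by rounded Fejér means of degree $K=\mathrm{poly}(L)$, with uniform error $\varepsilon_0$. Then add a rational constant vector of sup norm $O(\varepsilon_0)$, so that the new map $\tilde\Phi$ fixes $X(0)$ at $u=0$.

On the sup-norm ball of radius $r_0$ about $X(u)$, the map $\tilde\Phi(\cdot,u)$ is $C(r_0+\varepsilon_0)$-Lipschitz and moves the center by at most $C\varepsilon_0$. Choose absolute constants $r_0\le\frac1{20}$ and $\varepsilon_0$ that make these quantities at most $\frac12$ and $r_0/4$. The ball then contains a unique fixed point $x(u)$, within $r_0/2$ of its center, and $\|(I-D_x\tilde\Phi)^{-1}\|_\infty\le2$ there. By uniqueness and the implicit function theorem, $x(u)$ is smooth.

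**A polynomial clock.** Add complex unknowns, each treated as two real ones, with equations
$$
(1-\mathrm i\theta)\zeta_0=1+\mathrm i\theta,\qquad \zeta_{j+1}=\zeta_j^2\ \ (0\le j\le r+1),
$$
$$
\chi_1=\zeta_{r+2},\qquad \chi_{j+1}=\chi_1\chi_j\ \ (1\le j<K).
$$
Then $\chi_j=\exp(2\pi\mathrm i\,ju/L)$, where $u=2^rL\cdot\frac4\pi\arctan\theta$ runs from $0$ to $2^rL$. The equations $x=\tilde\Phi(x,u)$ become polynomial of degree at most $19$. The full Jacobian is block triangular with polynomially bounded entries, and the inverses of its diagonal blocks are bounded in sup norm. Its inverse is therefore at most exponentially large.

At $\theta=0$ and $\theta=1$, the clock takes known values in $\{1,\mathrm i,-1\}$, and every $\chi_j$ equals $1$. Together with $x=X(0)$, these values give rational nonsingular zeros $x^{\rm in}$ and $x^{\rm out}$ at the two ends. Subtract $(1-\theta)x^{\rm in}+\theta x^{\rm out}$ from the unknowns. Take the first bit of register $0$, which this translation leaves unchanged, as the first coordinate. It stays within $r_0$ of $[0,1]$.

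If the formula is false, then $X(2^rL)=X(0)$, and uniqueness of the fixed point gives $\Gamma(1)=0$. Otherwise $\Gamma_1(1)\ge1-r_0$. ∎

A *chart* for a curve $\gamma$ is a polynomial map $\xi(x,\tau)$ such that $\xi=0$ and $D_x\xi=I$ at every point $(\gamma(\tau),\tau)$. It gives the displacement from the curve to first order, without our having to compute the curve.

**Lemma B.4 (Charts).** *For a regular path, the curves $\hat\Gamma(\theta)$ and $(\theta\Gamma_1(\theta),\hat\Gamma(\theta))$ have charts of bounded degree, computable in polynomial time.*

*Proof.* In the variables $(x,N)\in\mathbb R^m\times\mathbb R^{m\times m}$, put
$$
\xi_x=NF,\qquad \xi_N=N(JN-I)-N\,DJ[\xi_x]\,N,\qquad\text{where } DJ[v]=\textstyle\sum_jv_j\,\partial_{x_j}J .
$$
On the curve, $F=0$ and $N=J^{-1}$, so both maps vanish. Their differentials there are $d\xi_x=dx$ and
$$
d\xi_N=N\,DJ[dx]\,N+dN-N\,DJ[dx]\,N=dN .
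$$
For the additional coordinate $v=\theta x_1$, take $\xi_v=v-\theta\bigl(x_1-(\xi_x)_1\bigr)$. ∎

Charts are preserved by polynomial changes of time. They also pass to $S(\gamma-c)$ for an invertible matrix $S$, through $S\xi(S^{-1}x+c,\tau)$.

**Proposition B.5 (A heat polynomial that carries a curve).** *Let $\gamma:[0,1]\to\mathbb R^{d-1}$ be smooth with chart $\xi$, and let $k(x,\tau)$ be a polynomial. Regard $\mathbb R^{d-1}$ as the hyperplane $y_d=0$ of $\mathbb R^d$, and put*
$$
p(\tau)=\tau k(\gamma(\tau),\tau),\qquad w=2\dot\gamma-\frac\gamma\tau,\qquad A=\begin{pmatrix}-\gamma\gamma^\top/\tau^2&0\\0&2\gamma\cdot\dot\gamma/\tau\end{pmatrix}.
$$
*There is a heat polynomial $P$ such that, at $(\gamma(\tau),\tau)$ for every $\tau\in(0,1]$,*
$$
P=p,\qquad \nabla P=pw,\qquad \nabla^2P=p\,ww^\top-\tfrac2d\,\dot p\,I+pA. \tag{3}
$$
*If $\xi(0,0)=0$, then $P(0,0)=0$.*

*Suppose also that $\xi$ and $k$ are rational, have bounded degree in $x$ and degree $O(q)$ in $\tau$, and have coefficient $\ell^1$-norm at most $B_0\ge d$. Then $P$ is computable in time polynomial in their size and $q$. It has degree $O(q)$ and $O(1)$ variables per monomial, and $\|P\|_{C^3(\mathcal D)}\le B_0^Ce^{C\sqrt q}$.*

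*Proof.* Define the polynomials
$$
V=-\partial_\tau\xi,\qquad f_0=\tau k,\qquad W=k\,(2\tau V-x),
$$
$$
H=k\,(4\tau VV^\top-2xV^\top-2Vx^\top)-\tfrac2d\,(\partial_\tau f_0+V\cdot\nabla f_0)\,I_{d-1}.
$$
Differentiating $\xi(\gamma(\tau),\tau)=0$ shows that $V=\dot\gamma$ on the curve. Hence on the curve,
$$
f_0=p,\qquad W=pw,\qquad H=p\,ww^\top-p\,\gamma\gamma^\top/\tau^2-\tfrac2d\dot p\,I_{d-1}.
$$
Set
$$
f_1=f_0+(W-\nabla f_0)\cdot\xi,\qquad f=f_1+\tfrac12\,\xi^\top(H-\nabla^2f_1)\,\xi .
$$
By the chart property, $f=p$, $\nabla f=W$ and $\nabla^2f=H$ on the curve. The finite sum
$$
P(x,y_d,\tau)=\sum_{j\ge0}\frac{y_d^{2j}}{(2j)!}\,(-2\partial_\tau-\Delta_x)^jf
$$
is a heat polynomial. It is even in $y_d$ and restricts to $f$ on $y_d=0$. This proves (3) except for the last diagonal entry, and it shows that $P(0,0)=0$ when $\xi(0,0)=0$.

For that entry, use $\partial_\tau f=\dot p-p\,w\cdot\dot\gamma$ and $2\dot\gamma-w=\gamma/\tau$ on the curve:
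$$
\partial_{y_d}^2P=-2\partial_\tau f-\operatorname{tr}H
=-\frac2d\dot p+p\Bigl(w\cdot\frac\gamma\tau+\frac{|\gamma|^2}{\tau^2}\Bigr)
=-\frac2d\dot p+\frac{2p\,\gamma\cdot\dot\gamma}{\tau}.
$$

Finally, $f$ has bounded degree in $x$, degree $O(q)$ in $\tau$, and coefficient norm at most $(B_0q)^C$. Each application of $-2\partial_\tau-\Delta_x$ multiplies this norm by at most $Cq$. The size bounds follow from $\sum_j(Cq)^j/(2j)!\le e^{\sqrt{Cq}}$. ∎

In what follows, $B$ is an upper bound for $d$, $|\dot\gamma|$ and $\|P\|_{C^3(\mathcal D)}$ that also exceeds a large absolute constant. Consider a time interval on which $|\gamma|\le3\tau$, so that $|w|$ and $\|A\|$ are $O(B)$. Suppose $y$ solves (1) with $h$ replaced by a function $G$ satisfying
$$
|G-P|+|\nabla G-\nabla P|\le\eta\qquad\text{for }|y|\le4 .
$$
Let $e=y-\gamma$. Since $\dot\gamma=\gamma/(2\tau)+w/2$, Taylor's formula and (3) give, for $|e|\le1$,
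$$
\dot e=\frac e{2\tau}+\frac{\nabla G-wG}{2G},\qquad \nabla G-wG=\Bigl(-\frac2d\dot p\,I+pA\Bigr)e+O\bigl(B^2(|e|^2+\eta)\bigr). \tag{4}
$$

**Lemma B.6 (Tracking).** *There is an absolute constant $C_1$ with the following property. In the setting above, suppose that $\tau\ge B^{-10}$ and $p\ge B^{-10}$ on the interval, and that $\eta\le B^{-3C_1}$. If $|e|\le\eta$ at one time, then the solution extends in both directions over the whole interval, with $|e|\le B^{C_1}\eta$ and $G\ge p/2$.*

*Proof.* We have $G=p+O(B|e|+\eta)$, $p\le B$ and $|\dot p|\le2B^2$. While $|e|\le B^{-12}$, it follows that $G\ge p/2$, and (4) becomes
$$
\dot e=\Bigl[\Bigl(\frac1{2\tau}-\frac{\dot p}{d\,p}\Bigr)I+\frac A2\Bigr]e+O\bigl(B^C(|e|^2+\eta)\bigr).
$$
The scalar term is the derivative of $\log(\tau^{1/2}p^{-1/d})$. The first block of $A$ has norm at most $9$. Its last entry equals
$$
\frac{\mathrm d}{\mathrm d\tau}\frac{|\gamma|^2}{\tau}+\frac{|\gamma|^2}{\tau^2},
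$$
whose integral over any subinterval is at most $18$ in absolute value.

The linear propagator between any two times thus has norm at most $B^C$. Duhamel's formula gives $\sup|e|\le B^{C}(\eta+\sup|e|^2)$, and a continuity argument finishes the proof. ∎

**Theorem B.7 (Every seed follows the path).** *Given a regular path of size $b$, one can compute in time $\mathrm{poly}(b)$ an instance with the following property. For every seed, the trajectory exists on $[0,1]$, and*
$$
\bigl|(Z_t)_1-t\,\Gamma_1(t^2/\beta_t^2)\bigr|\le2^{-b}\qquad\text{for all }t\in[\tfrac12,1].
$$

*Proof.* Choose $\lambda=2^{-\mathrm{poly}(b)}$ with $\lambda|\hat\Gamma'|\le1$, and let
$$
\gamma(\tau)=\bigl(\tau\Gamma_1(\tau),\ \lambda(\hat\Gamma(\tau)-\hat\Gamma(0))\bigr).
$$
Then $|\gamma|\le3\tau$. Apply Lemma B.4 and Proposition B.5 with $k=1$, so that $p=\tau$ and $B=2^{\mathrm{poly}(b)}$. Set
$$
\eta=2^{-b}B^{-3C_1},\qquad \kappa=(\eta/B)^{6d},\qquad \tau_1=B^{-10}.
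$$
Take $\tilde P$ from Lemma B.1 with error $\kappa^2$, and put $G=\kappa+\tilde P$ and $h=G/\kappa$. The coefficients $c_i$ of $h$ sum to one. They define an instance with $\alpha=\sum|c_i|$, which has polynomial bit length.

**Confinement.** Letting $\tau\to0$ in (3) gives $P=0$, $\nabla P=0$ and $\nabla^2P=-\frac2dI$ at the origin. The heat equation then gives $\partial_\tau P=1$ there. Write $r=\kappa+\tau$. On the compact set $\{0\le\tau\le\tau_1,\ |y|^2\le4dr\}$, Taylor's formula yields
$$
G=r-|y|^2/d+O(r/B),\qquad \nabla G=-2y/d+O(B^2r).
$$
In particular, $G<0$ where $|y|^2=4dr$. Every trajectory exists for a short time and starts at $y=0$, whatever its seed. It therefore cannot leave this set before time $\tau_1$.

Where $G\le r/2$, we have $|y|^2\ge dr/4$, and hence $|\nabla G|^2\ge\kappa/(4d)$. Along a trajectory,
$$
\frac{\mathrm dG}{\mathrm d\tau}=\partial_\tau G+\frac{y\cdot\nabla G}{2\tau}+\frac{|\nabla G|^2}{2G}.
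$$
Away from $\tau=0$, the first two terms are bounded on the compact set. Thus $G$ increases whenever it is small enough, and it cannot tend to zero. Every trajectory therefore exists up to $\tau_1$.

**Compression.** For $\kappa\le\tau\le\tau_1$, confinement gives $|e|\le3\sqrt{d\tau}$ and $0<G\le3\tau$. Apply (4) with error $2\kappa$, and note that $\tau\|A\|+CB^2|e|\le1/(2d)$. For $\zeta=e/\sqrt\tau$, we get
$$
\frac{\mathrm d|\zeta|}{\mathrm d\tau}\le\frac1{2G}\Bigl(-\frac{3|\zeta|}{2d}+CB^2\sqrt\kappa\Bigr)\le-\frac{|\zeta|}{6d\,\tau}
\qquad\text{whenever }|\zeta|\ge\kappa^{1/4}.
$$
The function $3\sqrt d\,(\kappa/\tau)^{1/(6d)}$ exceeds $\kappa^{1/4}$ and dominates $|\zeta|$ at $\tau=\kappa$. By comparison, it dominates $|\zeta|$ up to $\tau_1$. Hence $|e(\tau_1)|\le3\sqrt d\,\kappa^{1/(6d)}\le\eta$.

**Transport.** Lemma B.6 now gives $|e|\le2^{-b}$ on $[\tau_1,1]$. Finally, $Z_t=(\beta_t/\sigma)y$, where $(\beta_t/\sigma)\tau=t$, and $\beta_t/\sigma\le1$ for $t\ge\frac12$. ∎

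**Theorem B.8 (Reachable or buffer).** *Fix a rational $\alpha>0$. From a quantified Boolean formula, one can compute in polynomial time an instance with this $\alpha$ and an open ball $U$ with rational center and radius such that:*

1. *the radius of $U$ and the infimum of $\pi^{\mathtt{sign}}$ on $U$ are at least $2^{-\mathrm{poly}}$ in the formula size;*
2. *if the formula is false, then $U\subseteq\Omega^r$;*
3. *if the formula is true, then $U\cap\Omega^r=\emptyset$.*

Since $U$ is open, the theorem also holds if $\Omega^r$ is defined as the support of the sampling law.

*Proof.* Take the path of Lemma B.3, of size $b$, and let $\hat\Gamma_*=(0,J(0,1)^{-1})$. For an integer $q$ chosen below, run the path backward:
$$
\gamma(\tau)=\lambda\bigl(\hat\Gamma(1-\tau^q)-\hat\Gamma_*\bigr),\qquad k(x,\tau)=\tau+\frac14-\frac{x_1}{2\lambda}.
$$
Here $\lambda=2^{-\mathrm{poly}(b)}$ is small enough that $|\gamma|\le\frac13$ and $\lambda|\hat\Gamma'|\le1$. In particular, $|\gamma|\le3\tau$ on $[\frac19,1]$.

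The chart from Lemma B.4 vanishes at $(0,0)$ whatever the truth value, because the origin is a nonsingular zero of $F(\cdot,1)$. Proposition B.5 therefore gives $P$ with $P(0,0)=0$. We may take $B=2^{\mathrm{poly}(b)}e^{C\sqrt q}\ge1/\lambda$.

**The instance.** Let $\eta=2^{-q}$, and take $\tilde P=\sum c_iE_{a_i}$ from Lemma B.1 with error $\eta/2$. Choose $\varepsilon=2^{-\mathrm{poly}(b,q)}$ with $\varepsilon\sum|c_i|\le\alpha$ and $\varepsilon\le B^{-2}$. Add one more coordinate $y_*=\sigma z_*$, and set
$$
h(y,y_*,\tau)=\omega+\varepsilon\tilde P(y,\tau),\qquad \omega=\exp(y_*-\tau/2).
$$
The coefficients sum to one and have total negative weight at most $\alpha$, so this is an instance with the prescribed $\alpha$. Choose an integer $M=\mathrm{poly}(b,q)$ with $M\ge3$ and $\exp(-M/3)\le\varepsilon\eta/2$. Let $U$ be the ball of radius $\eta$ about the rational point $(\gamma(1),-M-1)$.

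Since $\log(BM)\le\mathrm{poly}(b)+O(\sqrt q)$, we can fix $q=\mathrm{poly}(b)$ so that $\eta\le(BM)^{-C_2}$, for an absolute constant $C_2$ as large as we need.

**The value along the curve.** Along $\gamma$ we have
$$
k=\tau+\tfrac14-\tfrac12\Gamma_1(1-\tau^q),
$$
which is at least $\frac1{20}$ on $[\frac13,1]$. On $[0,\frac13]$ we have $|\dot\gamma|\le q\,3^{1-q}\le\eta$, and so $\dot k=1+O(B\eta)$. Since $p(1)\ge\frac1{20}$, we get $h\ge\varepsilon/40$ on $U$ at $\tau=1$. As $\pi^{\mathtt{sign}}=\phi\,h(\cdot,1)$ and $M$ is polynomial, this proves item 1.

Now solve (1) backward from any point of $U$. While $h>0$, we have $dz_*/d\sigma=\omega/h>0$, so $z_*\le-M$. For $\tau\ge\frac19$, this gives $\omega/\varepsilon\le\eta/2$. On that range, $G=h/\varepsilon$ is an $\eta$-perturbation of $P$ as in (4), with $\omega$ regarded as a function of time along the solution.

**True formulas: annihilation.** Here $k(\gamma(0),0)\in[-\frac{11}{40},-\frac9{40}]$. Thus $k$ has a unique zero $\tau_0\in(\frac15,\frac3{10})$ along the curve, and $p\ge(\tau-\tau_0)/100$ on $[\tau_0,1]$. Put $\rho=B^{-3}$. By Lemma B.6, the solution reaches time $\tau_0+\rho^3$ with $|e|<\rho$.

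On the cylinder $|\tau-\tau_0|\le\rho^3$, $|e|\le\rho$, we have $\frac16\le\dot p\le\frac13$. By (3),
$$
G=p\Bigl[1+w\cdot e+\tfrac12(w\cdot e)^2+\tfrac12e^\top Ae\Bigr]-\frac{\dot p}{d}|e|^2+O(B|e|^3+\eta),
$$
and the bracket lies in $[\frac12,2]$. On the side $|e|=\rho$, this gives
$$
G\le\rho^3-\rho^2/(12d)+C\eta<0 .
$$
On the base $\tau=\tau_0-\rho^3$, it gives $G\le-\rho^3/12+C\eta<0$.

The solution therefore cannot be continued within $\{h>0\}$ to time $\tau_0-\rho^3$. By uniqueness of solutions, no trajectory from a seed ends in $U$. This proves item 3.

**False formulas: return to the source.** Here $\gamma(0)=0$, and $k\ge\frac14$ along the curve on $[0,\frac13]$. Lemma B.6 carries the solution to $\tau=\frac19$ with $|e|\le B^{C_1}\eta$ and $\tilde P\ge p/2-\eta>0$.

For $\tau\le\frac19$, the quantities $|\gamma|/\tau$, $|w|$ and $\|A\|$ are $O(\eta)$, while $\tau/4\le p\le\tau$ and $|\dot p|\le1$. By (3) and Taylor's formula,
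$$
|\tilde P-p|+|\nabla\tilde P|\le C(|y|+\eta)\qquad\text{for }|y|\le1/B .
$$
On $[M^{-2},\frac19]$, as long as $|y|\le(BM)^{-2}$, we thus have $G\ge\tilde P\ge\tau/8$ and $|\dot y|\le C(|y|+\eta)/\tau$. Gronwall's inequality gives $|y|\le(BM)^{C}\eta<(BM)^{-2}$. So the solution reaches $\sigma=1/M$ with $|z|\le1$. Up to this point $\tilde P>0$, so $dz_*/d\sigma\le1$ and $z_*\ge-M-3$.

Finally, consider $\sigma\le1/M$, $|z|\le2$ and $-M-4\le z_*\le0$. There $\omega\ge\exp(-3)$, while $\varepsilon(|\tilde P|+|\nabla\tilde P|)=O(1/B)$. Hence $h\ge\omega/2$, and the speed of $(z,z_*)$ is at most $2$. The solution stays in this region and reaches $\sigma=0$. Its value there is a seed whose trajectory ends at the chosen point of $U$. This proves item 2. ∎

**Theorem B.9 (Pseudo-polynomial sampling).** *For every instance, almost every trajectory exists on $[0,1]$. There is a $\delta$-sampler with running time $\mathrm{poly}(n,\alpha,1/\delta)$.*

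*Proof.* Let
$$
g(z,\sigma)=h(\sigma z,\sigma^2),\qquad \bar g(z,\sigma)=\sum|c_i|E_{a_i}(\sigma z,\sigma^2),\qquad S=\sum|c_i|\le1+2\alpha .
$$
Then $|dz/d\sigma|\le\bar g/g$ and $|\nabla_z\bar g|\le\bar g$. By (2), the expected integral of a function $\Psi\ge0$ over the lifetime of a trajectory is at most $\int_0^1\!\int\Psi\,g_+\,\phi\,dz\,d\sigma$.

**Bounding the numerator.** Applying this to the total variation of $\bar g$ along the trajectory gives
$$
\mathbb E\sup\bar g\le S+\int_0^1\!\!\int\bigl(\bar g\,|\partial_\sigma\bar g|+\bar g^2\bigr)\phi\,dz\,d\sigma\le CS^2 .
$$
The last step holds because $|a_i|\le1$, so each exponential and its $\sigma$-derivative have bounded $L^2(\phi)$-norm.

**Bounding the denominator.** Along a trajectory,
$$
\frac{\mathrm dg}{\mathrm d\sigma}=\partial_\sigma g+\frac{\sigma|\nabla h|^2}{g}\ge\partial_\sigma g .
$$
If $g$ falls from $1$ to $\eta\le\frac12$, then the integral of $\mathbf 1\{g\le2\eta\}\,|\partial_\sigma g|/g$ along the trajectory is at least $\log2$. Hence
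$$
\mathbb P(\inf g<\eta)\le\frac1{\log2}\int\phi(z)\int_0^1\mathbf 1\{0<g\le2\eta\}\,|\partial_\sigma g|\,d\sigma\,dz .
$$
Fix $z$ and divide $[0,1]$ into $K$ equal intervals. An interval on which $g(z,\cdot)$ is monotone contributes at most $2\eta$. Any other interval contains a zero of $\partial_\sigma g$ and contributes at most $K^{-2}\sup_\sigma|\partial_\sigma^2g|$. Since $\int\phi\sup_\sigma|\partial_\sigma^2g|\,dz\le CS$, the choice $K=\lceil\sqrt{S/\eta}\,\rceil$ gives
$$
\mathbb P(\inf g<\eta)\le C\sqrt{S\eta}.
$$

With probability at least $1-\delta/2$, the whole trajectory therefore satisfies
$$
g\ge\frac{\delta^2}{CS},\qquad \frac{\bar g}{g}\le\Lambda:=C(S/\delta)^3,\qquad |z|\le R:=\Lambda+C\sqrt{d/\delta}.
$$
Such a trajectory exists on $[0,1]$. Letting $\delta\to0$ proves the first claim.

**Integration.** Within complex distance $\rho=1/(C\Lambda R)$ of a point of such a trajectory, each exponent changes by $O(\rho R)$. So $g$ changes by at most half its value, and the field is holomorphic and bounded by $C\Lambda$.

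Take steps of length $\ell=\rho/(C'\Lambda)$, with $C'$ a large constant. Solutions starting within $\rho/4$ of the trajectory are holomorphic on a disc of radius $2\ell$ and move by at most $\rho/4$ there. By Cauchy's estimates, their Taylor polynomials of order $j$ have error at most $2^{-j}$ per step, and existing errors at most double per step. Thus $j=O(1/\ell+\log(1/\delta))$ suffices.

The Taylor coefficients are computed recursively from (1) by polynomially many operations on truncated power series. All numbers involved have magnitude at most $2^{\mathrm{poly}(n,\alpha,1/\delta)}$, and the only divisors are $g$ and integers. Polynomially many bits therefore suffice, both for the arithmetic and for generating the seed with failure probability $\delta/2$. On the remaining seeds, we stop at the same time bound and output $0$. ∎

**Corollary B.10 (Neither dependence is logarithmic).**

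1. *If there is a $\frac14$-sampler with running time $\mathrm{poly}(n)$ on all instances, then $\mathsf{PSPACE}=\mathsf{BPP}$.*
2. *If, for some fixed rational $\alpha>0$, there is a $\delta$-sampler with running time $\mathrm{poly}(n,\log(1/\delta))$, then $\mathsf{PSPACE}=\mathsf{AM}$.*

*Proof.* For item 1, apply Theorem B.7 to the path of Lemma B.3, with $b\ge5$. Every output satisfies $(Z_1)_1\le\frac1{32}$ if the formula is false, and $(Z_1)_1\ge\frac9{10}$ if it is true. Comparing the first coordinate of one sample with $\frac12$ decides the formula with probability at least $\frac34$.

For item 2, take the instance and the ball $U$ of radius $\eta$ from Theorem B.8. Let $\mu=2^{-\mathrm{poly}}$ be a computable lower bound for the $\pi^{\mathtt{sign}}$-mass of the concentric ball of radius $\eta/4$. Run the sampler with $\delta=\min\{\eta/4,\mu/10\}$, which takes polynomial time. By (2), its output lies in the concentric ball of radius $\eta/2$ with probability at least $0.9\mu$ if the formula is false, and at most $0.1\mu$ if it is true.

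For a set of strings with polynomial-time membership, the Goldwasser–Sipser protocol [17] is an Arthur–Merlin protocol that accepts when the set has at least $2K$ elements and rejects when it has at most $K$. Apply it to the set of random strings on which the sampler lands in this ball. This places the PSPACE-complete language of false quantified formulas in $\mathsf{AM}$. ∎
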